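# How Many Variables Does It Cost Not to Know How Many Variables to Enter?

Claude

*Autonomous unpublished manuscript*

In Gaussian regression with ordered variables, one equation computed from the data predicts as well as the best nested least squares fit would with a fixed number of useless variables added, whatever the sample size and the parameters. The comparison can include every fit with at least five residual degrees of freedom. Five cannot be lowered to four, although two suffice if the covariances of the regressors are known.

KEY WORDS: Regression; Prediction error; Model averaging; Oracle inequality; Degrees of freedom.

## 1. INTRODUCTION

Take the infinite regression of Breiman and Freedman (1983),

$$Y=\sum_{j=1}^{\infty}\beta_jX_j+\epsilon. \tag{1.1}$$

The variables are centered and jointly Gaussian, and the series converges in mean square. No $X_j$ is a linear combination of its predecessors. The error $\epsilon$ is independent of the $X$'s and has variance $\sigma^2\ge0$. The *parameters* are $\beta$, $\sigma$, and the covariances of the $X$'s.

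The data are $n$ independent observations on (1.1). From these, $Y_{n+1}$ is to be predicted given the $X_{n+1,j}$. Write $X(n,p)$ for the design matrix of the first $p$ variables and $\hat\beta(n,p)$ for the least squares coefficients, padded with zeros; $\hat\beta(n,0)=0$. By an *equation* we mean any sequence $b$ computed from the data, with finitely many nonzero terms. Its risk is

$$U(b)=E\Big(Y_{n+1}-\sum_j b_jX_{n+1,j}\Big)^2 .$$

Let $\sigma^2+\sigma_p^2=\operatorname{var}(Y\mid X_1,\dots,X_p)$. For $p\le n-2$, the risk of $\hat\beta(n,p)$ is

$$U_{np}=(\sigma^2+\sigma_p^2)\,\frac{n-1}{n-1-p}. \tag{1.2}$$

Breiman and Freedman imagine an omniscient statistician, who uses the minimizer $p^*$ of (1.2). They show that the $S_p$ criterion catches up in probability as $n\to\infty$, if the parameters are fixed and every $\sigma_p$ is positive.

Formula (1.2) also supplies a unit in which to price omniscience, since it says exactly what one useless variable costs. How many such variables is it worth to know $p^*$? The answer is a bounded number.

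*Theorem 1.1.* There is an absolute constant $C_0$, and for each $n\ge5$ an equation $b$, such that for all values of the parameters,

$$U(b)\le\Big(1+\frac{C_0}{n-p}\Big)U_{np}\qquad\text{for } 0\le p\le n-5. \tag{1.3}$$

If $p+C_0<n-1$, the right side of (1.3) is at most $(\sigma^2+\sigma_p^2)(n-1)/(n-1-p-C_0)$. This is the risk of entering the first $p$ variables together with $C_0$ useless ones. If $n\ge10$ and $1\le p\le n/2$, then (1.3) also gives

$$U(b)-\sigma^2\le(1+2C_0/p)(U_{np}-\sigma^2).$$

Nothing is assumed about the $\beta_j$, and $\sigma$ may vanish.

*Example.* Let the $X$'s be independent $N(0,1)$. If $\sigma=1$ and $\beta_j=1/j$, then $p^*$ is near $\sqrt n$ and $U_{np^*}$ is near $1+2/\sqrt n$. Ignorance of $p^*$ adds only $O(1/n)$. If instead $\sigma=0$ and $\beta_j^2=e^{-j/10}$, then $p^*=n-11$ and $U_{np^*}$ is exponentially small. The same equation $b$ attains this risk up to a constant factor.

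The equation is an average of least squares fits. It is convenient to label these by their residual degrees of freedom $k=n-p$. Let $r_k$ be the residual sum of squares, and put $\hat u_k=r_k/(k^2-1)$. The $S_p$ statistic is then $(n-1)(1+1/k)\hat u_k$.

*The Averaging Rule.* Fix a small $\lambda>0$ and a large integer $K$, both absolute constants. Start with $\hat s_n=\hat u_n$ and $b^{(n)}=0$. For $k=n-1,\dots,K$, define

$$\hat s_k^{-\lambda k}=\hat u_k^{-\lambda k}+\hat s_{k+1}^{-\lambda k},\qquad \hat a_k=(\hat s_k/\hat u_k)^{\lambda k}, \tag{1.4}$$

and $b^{(k)}=\hat a_k\hat\beta(n,n-k)+(1-\hat a_k)b^{(k+1)}$. Finish with

$$b=(1-\alpha)b^{(K)}+\alpha\hat\beta(n,n-5),\qquad \alpha=\frac{\lambda\hat s_K}{\lambda\hat s_K+r_5}. \tag{1.5}$$

If $n<K$ or $r_5=0$, take $b=\hat\beta(n,n-5)$.

Thus the variables are entered one at a time, and each new fit is blended into a running equation. The score $\hat s_k$ is a soft minimum of the criterion so far. It gets softer as the degrees of freedom run out.

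Since $U_{np}$ is finite up to $p=n-2$, the range in (1.3) may look like a defect of the proof. In fact it is the largest possible. In the next theorem, the suprema are over all parameter values with $\sigma>0$.

*Theorem 1.2.* Let $p_n=o(n)$, and let $b_n$ be any equations such that

$$\limsup_{n\to\infty}\ \sup\, U(b_n)/U_{np_n}\le1 .$$

Then $\sup U(b_n)/U_{n,n-4}\to\infty$.

Informally, a nearly saturated fit can be kept in reserve at no cost only by giving it a weight of order $1/r_k$, and $1/\chi^2_k$ has finite variance just when $k\ge5$. The obstacle disappears if the statistician can tell how far apart two equations are in their predictions.

*Theorem 1.3.* For each $n\ge2$ there is a predictor, nonlinear in the $X_{n+1,j}$, whose risk satisfies (1.3) for all $0\le p\le n-2$, again with an absolute constant. If the covariances of the $X$'s are known, the predictor can be taken to be an equation.

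The last theorem shows that the order $1/(n-p)$ is right at every $p$. It also shows that the result cannot be had by choosing a number of variables and running least squares.

*Theorem 1.4.* There is an absolute constant $c>0$ for which the following hold, even if it is known that $\sigma=1$ and that the $X$'s are independent $N(0,1)$.

(a) Let $0\le p\le n-3$. Every predictor has, for some $\beta$, risk at least $[1+c/(n-p)]\min(U_{np},U_{n,p+1})$.

(b) Let $1/c\le m\le c\sqrt n$, and let $\hat p\le n$ be chosen from the data in any way. For some $\beta$, the risk of $\hat\beta(n,\hat p)$ is at least $(1+c\sqrt m/n)\min(U_{n0},U_{nm})$.

The proof of Theorem 1.1 gives very large values for $K$ and $C_0$, and we have not tried to find usable ones. Normality enters through the invariance of the data under rotations, so other designs would need a different argument.

The closest earlier result is that of Bellec and Yang (2020). They treat ordered linear smoothers, with a fixed design, known $\sigma$, and loss summed over the design points. They show that $Q$-aggregation exceeds the best risk by at most a constant times $\sigma^2$. This improved the square-root remainder of Kneip (1994) for selection. It also improved the logarithmic remainder of Chernousova, Golubev, and Krymova (2013) for exponential weights, on which see also Leung and Barron (2006). Theorem 1.1 gives a bounded price when the loss is out of sample, depends on an unknown covariance, and has no known scale. The thresholds in Theorems 1.2 and 1.3 do not arise in their setting.

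For (1.1) itself, Leeb (2008) bounds the loss from selection by $S_p$. With var $Y$ bounded and nested fits having $p\le rn$, his bound is of order $[\log n/(n(1-r)^3)]^{1/2}$ in probability. Chen, Jiang, and Zhang (2026) find the limiting risk of averages with nonrandom weights when $p$ is proportional to $n$. Lemma 2.2(a) below is a finite-sample form of their covariance formula.

Several ideas come from elsewhere. Høgsgaard, Rebeschini, and Wegel (2026) compare exponential weights computed with and without one observation, and pay for the difference out of the gain from averaging. They get a remainder of order $(\log M)/n$ for $M$ fixed predictors and bounded loss. Lemma 2.5 follows the same plan. The weights in (1.4) have the form of McFadden's (1978) nested logit. Step (1.5), and its analog in Theorem 1.3, are modeled on estimators of a common mean; see Graybill and Deal (1959) and especially Brown and Cohen (1974), whose sample sizes of six and three correspond to our five and two degrees of freedom. The proof of Theorem 1.2 uses the method of Blyth (1951). The inferiority of selection to averaging is familiar in other settings; see Juditsky, Rigollet, and Tsybakov (2008).

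## 2. PROOFS

The first step removes the parameters from the problem. Write $|\cdot|$ for Euclidean length. For vectors $\zeta=(\zeta_0,\dots,\zeta_n)$ and $g=(g_0,\dots,g_n)$, put

$$\rho_k=\sum_{i=0}^k\zeta_i^2,\quad G_k=\sum_{i=0}^kg_i^2,\quad W_k=\sum_{i=0}^k\zeta_ig_i,\quad t_k=\frac{W_k}{G_k},\quad u_k=\frac{\rho_k}{k^2-1}. \tag{2.1}$$

*Lemma 2.1.* The $n+1$ observations can be realized together with independent vectors $\zeta$ and $g$, the second standard normal, so that the following hold for the fit with $p=n-k$ variables, for all $k\ge2$.

(a) The prediction error is $|g|t_k$, and $r_k=\rho_k-G_kt_k^2$.

(b) If $X=X(n,p)$ and $x$ lists the first $p$ new $X$'s, then $1+x^T(X^TX)^{-1}x=|g|^2/G_k$.

(c) $(n-1)Eu_k=U_{np}$.

*Proof.* Multiply the matrix of $n+1$ observations on the left by an independent, uniformly distributed orthogonal matrix. This does not change its law. Leaving out the last observation is equivalent to entering its indicator as an extra regressor, and the coefficient of that regressor is the prediction error.

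Now undo the rotation. The indicator becomes a uniform unit vector, independent of the unrotated matrix. From that matrix, choose an orthonormal basis whose first $k+1$ members span the orthogonal complement of the first $n-k$ regressors, for each $k$. In this basis, let $\zeta$ be the column of $Y$'s, and write the unit vector as $g/|g|$. After the regressors are projected out, what remains is the regression of $(\zeta_0,\dots,\zeta_k)$ on $(g_0,\dots,g_k)/|g|$. This proves (a).

Next, $G_k/|g|^2$ is one minus the leverage of the last observation, which gives (b). Finally, $\rho_k$ is distributed as $(\sigma^2+\sigma_p^2)\chi^2_{k+1}$, which gives (c).

An average of fits, with weights depending on the $r_k$, has prediction error $|g|\hat t$, where $\hat t$ is the same average of the $t_k$. This error is independent of $|g|$, and $E|g|^{-2}=1/(n-1)$. So the risk is $(n-1)E\hat t^2$. For Theorem 1.1, it is therefore enough to fix $\zeta$ and prove

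$$E\hat t^2\le(1+C_0/k)u_k \tag{2.2}$$

for $5\le k\le n$. Through the proof of Theorem 1.3, expectations are over $g$ only.

We may assume $\rho_5>0$, since otherwise $\hat t=t_5=0$. We may also assume $n\ge K$. Indeed, for $n<K$ we have $\hat t=t_5$, and $Et_5^2=u_5\le K^2u_k$ by Lemma 2.2(a).

From now on, $\lambda$ is taken small enough, and then $K$ large enough. The letters $C$ and $c$ denote positive constants depending on neither, while $A$ may depend on $\lambda$ only. Their values can change from line to line. The symbol $\|\cdot\|$ denotes an $L_q$ norm. Each norm estimate holds for every fixed $q$, with constants and thresholds depending on $q$. The applications of Hölder's inequality involve only finitely many $q$'s.

Define $y_k\ge0$ by $\hat u_k=u_ke^{-y_k}$. For $k\le l$, put

$$d_{kl}=\min\{1,\ |\log(u_l/u_k)|+\log(l/k)\}.$$

*Lemma 2.2.*

(a) $Et_kt_l=u_k(k-1)/(l-1)$ for $2\le k\le l$.

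(b) For $k\ge K$, the norms of $t_k/\sqrt{u_k}$, $k/G_k$, and $e^{\lambda ky_k}$ are at most $C$.

(c) For $K\le k\le l$,

$$\|t_k-t_l\|\le C\sqrt{(u_k+u_l)d_{kl}},\qquad \|k(y_k-y_l)\|\le C\sqrt{d_{kl}}.$$

*Proof.* The variable $B_k=W_k^2/(\rho_kG_k)=1-e^{-y_k}$ is beta$(\frac12,\frac k2)$, and is independent of $G_k,\dots,G_n$. By symmetry,

$$Et_kt_l=E\frac{W_k^2}{G_kG_l}=\rho_k\,EB_k\,E\frac1{G_l}=\frac{\rho_k}{(k+1)(l-1)}.$$

This is (a). Put $\xi_k=W_k/\sqrt{\rho_k}$, which is $N(0,1)$, and $z_k=k/G_k$, which has bounded norm. Then

$$t_k=(\sqrt{\rho_k}/k)\,\xi_kz_k,\qquad kB_k=\xi_k^2z_k .$$

Also $Ee^{ky_k/4}=\mathrm B(\frac12,\frac k4)/\mathrm B(\frac12,\frac k2)\le C$. This proves (b).

For (c), note that $\log(\rho_l/\rho_k)\le|\log(u_l/u_k)|+3\log(l/k)$. Hence $1-\rho_k/\rho_l$ and $1-k/l$ are at most $3d_{kl}$. It follows that

$$|\sqrt{\rho_k}/k-\sqrt{\rho_l}/l|\le C\sqrt{u_k+u_l}\,d_{kl},\qquad E(\xi_k-\xi_l)^2=2(1-\sqrt{\rho_k/\rho_l})\le Cd_{kl}.$$

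Moreover, $|z_k-z_l|\le z_kz_l[(G_l-G_k)/l+(1-k/l)G_k/k]$, whose norm is at most $Cd_{kl}$. Hölder's inequality now gives the bound on $t_k-t_l$, and also $\|k(B_k-B_l)\|\le C\sqrt{d_{kl}}$. To finish, use $|y_k-y_l|\le|B_k-B_l|(e^{y_k}+e^{y_l})$.

Next come the weights. Run the recursion (1.4) on arbitrary positive numbers $x_K,\dots,x_n$ in place of the $\hat u$'s. Call the results $s_k$ and $a_k$, with $a_n=1$. For $l\ge j\ge K$, the weight of fit $l$ at stage $j$ is

$$w_{jl}=a_l\prod_{j\le i<l}(1-a_i).$$

Put $w_l=w_{Kl}$ and $\bar w_j=\sum_{l\ge j}w_l$. For $1\le j<K$, set $s_j=s_K$ and $w_{jl}=w_l$. In all cases, $w_{jl}=w_l/\bar w_j$. For $K\le k<l$, define

$$\pi_{kl}=\frac{w_k}{k}\sum_{j=1}^kw_{jl}.$$

Plainly, $s_j$ is nondecreasing in $j$ and in each $x_l$, and $s_j\le x_l$ for $l\ge j$.

*Lemma 2.3.*

(a) We have $\partial\log s_j/\partial\log x_l=w_{jl}$, and

$$w_{jl}=(s_j/x_l)^{\lambda j}\prod_{i=j+1}^l(s_i/x_l)^\lambda. \tag{2.3}$$

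(b) If each $\log x_l$ changes at the rate $-v_l$ and the $t_l$ are held fixed, then $\sum w_lt_l$ changes at the rate

$$\lambda\sum_{k<l}k\pi_{kl}(t_k-t_l)(v_k-v_l).$$

(c) For $j\ge K$,

$$\sum_lw_{jl}(x_l/s_j)^{\lambda j/2}\le j+6,\qquad \sum_lw_{jl}x_l\le2s_j .$$

(d) $\sum_l\pi_{kl}\le w_k$ and $\sum_l\pi_{kl}x_l\le2w_kx_k$.

*Proof.* Part (a) follows from the two identities

$$d\log s_k=a_k\,d\log x_k+(1-a_k)\,d\log s_{k+1},\qquad 1-a_k=(s_k/s_{k+1})^{\lambda k}.$$

By (a), $\log w_l$ changes at the rate $\lambda\sum_{j\le l}(v_l-\sum_iw_{ji}v_i)$. So the rate in (b) is $\lambda\sum_j\bar w_j\operatorname{cov}_j(t,v)$, where the covariance is taken under the weights $w_{jl}$. Writing each covariance as a sum over pairs gives (b).

For (c), put $m_l=\prod_{j\le i<l}(1-a_i)\le(s_j/s_l)^{\lambda j}$. The $l$th term of the first sum is at most

$$m_l^{1/2}a_l^{1-j/(2l)}\le e\,m_l^{1/2}a_l+e^{-l/j}\le2e\,(m_l^{1/2}-m_{l+1}^{1/2})+e^{-l/j}.$$

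The first inequality here is checked separately for $a_l\ge e^{-2l/j}$ and $a_l<e^{-2l/j}$. The sum is therefore at most $2e+j$. By Jensen's inequality, $\sum w_{jl}x_l/s_j\le(j+6)^{2/(\lambda j)}\le2$.

Part (d) follows from (c), because $\pi_{kl}\le w_kw_{kl}$.

Hereafter, $s$, $w$, and $\pi$ refer to the nonrandom choice $x=u$, and hats refer to $x=\hat u$. By (2.3), for any $x$ with $\hat u\le x\le u$,

$$w_l(x)\le e^{\lambda ly_l}w_l,\qquad \pi_{kl}(x)\le e^{\lambda ky_k+\lambda ly_l}\pi_{kl}. \tag{2.4}$$

Let $\mu$ be a median of the distribution $w$, so that $\{k\le\mu\}$ and $\{k\ge\mu\}$ each have weight at least $\frac12$. Rescale $\zeta$ to make $s_\mu=1$. If $k\le\mu$, then $\frac12\le\bar w_\mu\le s_k^{\lambda k}$. If $k\ge\mu$, then $u_k\ge1$. Together with (2.3), this gives

$$u_k\ge2^{-1/(\lambda k)}\ge\tfrac12,\qquad w_k\le u_k^{-\lambda\min(k,\mu)}\qquad\text{for } k\ge K. \tag{2.5}$$

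With $k$ ranging from $K$ to $n$, put $\delta_k=\min(1,|k-\mu|/\mu)$ and

$$\Gamma=\sum w_k\delta_k,\qquad \Delta=\sum w_k|u_k-1|,\qquad \nu=\sum w_ku_k/k,\qquad \gamma=\max\frac1{k^2u_k}.$$

Since $\rho_k$ increases with $k$, we have $\gamma\le\min(1,1/\rho_j)$ for $j\le K$. By Lemma 2.3(c), $\nu\le1$. Splitting the sum at $\mu/2$ shows that

$$\sum w_k/k\le2/\mu+2\Gamma/K,\qquad \nu\le2/\mu+(2\Gamma+\Delta)/K. \tag{2.6}$$

Here is the plan. Averaging gains an amount proportional to the spread $\Gamma$. This gain pays for the use of inferior fits and for the randomness of the weights, up to $O(1/\mu)$ and a small multiple of $\gamma$. Step (1.5) then pays for the multiple of $\gamma$.

*Lemma 2.4.*

(a) $\Delta\le2\lambda\Gamma+A/\mu+\eta_K\gamma$, where $\eta_K=\sum_{k\ge K}k^2(1+\lambda/2)^{2-\lambda k}$ tends to 0 as $K\to\infty$.

(b) $\sum_{k<l}\pi_{kl}\sqrt{u_k+u_l}\,d_{kl}\le C(\Gamma+\Delta)$.

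*Proof.* By (2.5), $1-u_k\le1/(\lambda k)$. So by (2.6), the terms of $\Delta$ with $u_k<1$ contribute at most $A/\mu+\lambda\Gamma$. Those with $0\le u_k-1\le\lambda\delta_k$ contribute at most $\lambda\Gamma$. The others have $u_k>1+\lambda\delta_k$, and fall into three ranges.

If $\mu/2\le k\le2\mu$, use (2.5) and the inequality $(u-1)u^{-\lambda\mu/4}\le4/(\lambda\mu)$ to get

$$w_k(u_k-1)\le\frac4{\lambda\mu}(1+\lambda\delta_k)^{-\lambda\mu/4}\le\frac4{\lambda\mu}e^{-\lambda^2|k-\mu|/8}.$$

These terms add up to at most $A/\mu$. For $k>2\mu$, Lemma 2.3(c) with $j=\mu$ bounds the total by $(\mu+6)(1+\lambda)^{1-\lambda\mu/2}\le A/\mu$. For $k<\mu/2$,

$$w_ku_k\le u_k^{1-\lambda k}\le\gamma k^2(1+\lambda/2)^{2-\lambda k}.$$

This proves (a).

For (b), put $h_k=|u_k-1|+\delta_k$. Then $d_{kl}\le\min\{1,2(h_k+h_l)\}$ and $\sqrt{u_k+u_l}\le2+h_k+h_l$. So the sum is at most $5\sum_{k<l}\pi_{kl}(h_k+h_l)$. The terms in $h_k$ are handled by Lemma 2.3(d). So are the terms in $h_l$ with $k>2\mu$, because for such $k$,

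$$\sum_l\pi_{kl}h_l\le w_k(2u_k+2)\le4w_kh_k .$$

For the remaining terms, treat $j\le\mu$ and $j>\mu$ separately to get

$$\sum_{k\le2\mu}\pi_{kl}\le w_l\sum_{k\le2\mu}\frac{w_k}k\sum_{j\le k}\frac1{\bar w_j}\le w_l\Big(2+\sum_{\mu<j\le2\mu}\frac1j\Big)\le3w_l .$$

Since $\sum w_kh_k=\Gamma+\Delta$, this proves (b).

Now let $T=\sum\hat w_kt_k$, which corresponds to the equation $b^{(K)}$. Abbreviate $\hat s=\hat s_K$, so $\hat s\le1$, and put $J=2(1+T^2/\hat s)$.

*Lemma 2.5.* We have $\|J\|\le C$, and

$$ET^2+\nu\le1-\Gamma/8+A/\mu+3\eta_K\gamma .$$

*Proof.* By the Schwarz inequality, Lemma 2.3(c), and (2.4),

$$T^2\le\sum\hat w_k\hat u_k\cdot\sum\hat w_kt_k^2/\hat u_k\le2\hat s\sum w_ke^{2\lambda ky_k}t_k^2/u_k .$$

So $\|J\|\le C$ by Lemma 2.2(b).

For $0\le\tau\le1$, let $T_\tau$ be the average of the $t_k$ with weights computed from $x_k=u_ke^{-\tau y_k}$. Thus $T_1=T$. Put $c_{kl}=\min(k,l)/\max(k,l)$. If $l$ equals $\mu$ or lies on the other side of $\mu$ from $k$, then $1-c_{kl}\ge\delta_k/2$. So Lemma 2.2(a) gives

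$$ET_0^2\le\sum_{k,l}w_kw_l\,u_{\min(k,l)}\,c_{kl}\le1+2\Delta-\Gamma/4 .$$

By (2.4), $\|T_\tau\|\le C\sum w_k\sqrt{u_k}\le C$. By Lemma 2.3(b), (2.4), and Lemmas 2.2 and 2.4(b),

$$\|dT_\tau/d\tau\|\le C\lambda\sum_{k<l}\pi_{kl}\sqrt{u_k+u_l}\,d_{kl}\le C\lambda(\Gamma+\Delta).$$

Hence $ET^2\le ET_0^2+C\lambda(\Gamma+\Delta)$. Adding (2.6),

$$ET^2+\nu\le1-\Gamma/5+3\Delta+2/\mu .$$

Now apply Lemma 2.4(a).

The next lemma controls the correlation of $T$ with a nearly saturated fit. Let $j$ be 2 or 5, with $\rho_j>0$. Condition on $G_j$ and $g_{j+1},\dots,g_n$. Then $t_l$ and $r_l$ for $l\ge j$, and hence $T$ and $\hat s$, are smooth functions of $W_j$. A prime denotes the derivative in $W_j$. Thus $t_l'=1/G_l$ and $r_l'=-2t_l$.

*Lemma 2.6.*

(a) If $F$ is continuously differentiable in $W_j$, then $jt_jF$ and $r_jF'$ have the same conditional expectation.

(b) $\|T'\|+\|(\log\hat s)'\|\le C\nu$.

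*Proof.* The conditional density of $W_j$ is proportional to $r_j^{j/2-1}$ on the interval where $r_j>0$. Since $(r_j^{j/2})'=-jt_jr_j^{j/2-1}$, part (a) is an integration by parts.

For $l\ge K$, the derivative $y_l'=2t_le^{y_l}/\rho_l$ has norm at most $C/l^2$, by Lemma 2.2(b) and (2.5). By Lemma 2.3,

$$(\log\hat s)'=-\sum\hat w_ly_l',\qquad T'=\sum\frac{\hat w_l}{G_l}+\lambda\sum_{k<l}k\hat\pi_{kl}(t_k-t_l)(y_k'-y_l').$$

By (2.4), both norms are at most $C\sum w_l/l+C\sum_{k<l}\pi_{kl}(u_k+u_l)/k$. This is at most $C\nu$, by Lemma 2.3(d).

Put $I=1$ if $ET^2\ge\frac12$, and $I=0$ otherwise. When $I=1$, the Paley-Zygmund and Markov inequalities give an event $\Omega$, of probability at least $c$, on which $T^2\ge\frac14$ and $J\le C$. On $\Omega$, necessarily $\hat s\ge c$.

*Lemma 2.7.* Suppose that for some $\kappa$ with $\lambda\gamma\le\kappa\le1$,

$$E\hat t^2\le ET^2+C\lambda(\nu+\kappa)-c\kappa I. \tag{2.7}$$

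Then (2.2) holds for $k\ge K$.

*Proof.* We claim that

$$E\hat t^2\le1-\Gamma/8+A/\mu .$$

If $I=1$, this follows from Lemma 2.5 once $C\lambda\le\min(1,c/2)$ and $3\eta_K\le c\lambda/2$. If $I=0$, then $E\hat t^2\le\frac12+2C\lambda\le\frac78$, which is enough.

For $k\le2\mu$, the claim and (2.5) give $E\hat t^2\le(1+2A/k)[1+1/(\lambda k)]u_k$.

For $k>2\mu$, there is nothing to prove if $u_k\ge1+A/\mu$. Otherwise $s_{2\mu}\le u_k<1+A/\mu$, and

$$\Gamma\ge\bar w_{2\mu}=\bar w_\mu\prod_{\mu\le i<2\mu}(s_i/s_{i+1})^{\lambda i}\ge\tfrac12s_{2\mu}^{-2\lambda\mu}\ge\tfrac12e^{-2\lambda A}\ge8A/K .$$

The claim then gives $E\hat t^2\le1\le u_k$.

*Proof of Theorem 1.1.* Here $\hat t=(1-\alpha)T+\alpha t_5$, so

$$\hat t^2\le T^2-\alpha T^2+\alpha^2t_5^2+2\alpha(1-\alpha)t_5T .$$

We verify (2.7) with $\kappa=\min(1,\lambda/\rho_5)$. When $I=1$, we have $\alpha\ge c\kappa$ on $\Omega$, because $r_5\le\rho_5$. So $E\alpha T^2\ge c\kappa I$.

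Next, $\alpha\le\min(1,\lambda/r_5)$, and

$$E\frac{t_5^2}{r_5^2}=\frac1{\rho_5}\,E\frac1{G_5}\,E\frac{B_5}{(1-B_5)^2}=\frac1{3\rho_5}.$$

(With four degrees of freedom, this expectation would be infinite.) Hence $E\alpha^2t_5^2\le\min(\rho_5,\lambda^2/\rho_5)\le\lambda\kappa$.

For the cross term, write $\alpha(1-\alpha)=f(r_5,\hat s)$, where $f(r,s)=\lambda sr/(\lambda s+r)^2$. Put

$$\psi(r,s)=\tfrac12\int_0^1z^{3/2}f(zr,s)\,dz,$$

so that $5\psi+2r\psi_r=f$. Both $f$ and $|sf_s|$ are at most $\lambda s/r$. So $r\psi$ and $|rs\psi_s|$ are at most $\lambda$ when $s\le1$. Lemma 2.6, with $j=5$ and $F=\psi(r_5,\hat s)T$, gives

$$E\,f\,t_5T=E\{r_5\psi T'+r_5\hat s\psi_sT(\log\hat s)'\}\le C\lambda\nu .$$

This proves (2.7), and hence (2.2) for $k\ge K$.

Finally, $\hat t^2\le(1-\alpha)T^2+t_5^2\le\rho_5J/\lambda+t_5^2$. So for $5\le k<K$, we have $E\hat t^2\le C\rho_5/\lambda\le CK^2u_k/\lambda$. This is (2.2), with $C_0$ enlarged if necessary.

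*Proof of Theorem 1.3.* If $n<K$ or $r_2=0$, use $\hat\beta(n,n-2)$ and argue as before. Otherwise, proceed as follows.

Given the new $X$'s, the statistician can compute $|g|(t_k-t_l)$ and $G_k/|g|^2$, by Lemma 2.1. Let an independent $\chi^2_{n-1}$ variable be drawn to play the part of $|g|^2$. The weights may then depend on the $G_k$ and on the differences $t_k-t_l$. The $\chi^2_{n-1}$ density, multiplied by its argument, is $n-1$ times the $\chi^2_{n+1}$ density. So the risk is still $(n-1)E\hat t^2$, computed with $g$ standard normal. Averaging the prediction over the extra variable cannot raise the risk.

Put

$$t=t_2,\quad D=t-T,\quad h=r_2/G_2,\quad R^2=\rho_2/G_2=h+t^2,\quad Q=\hat s+h+D^2 .$$

Note that $t/R$ is uniform on $[-1,1]$. Redefine $\alpha=\lambda\hat s/Q$, and let $N$ be the event $\{h\le\lambda^4\hat s^4/Q^3\}$. Take $\hat t=t$ on $N$, and $\hat t=T+\alpha D$ off $N$. Then

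$$\hat t^2\le T^2+2\alpha TD+\alpha^2D^2+t^21_N .$$

We verify (2.7) with $\kappa=\lambda\min(1,1/\rho_2)$. From $(a+b)^2\le2a^2+2b^2$,

$$J^{-1}(\hat s+R^2)\le Q\le J(\hat s+R^2),\qquad \hat s+D^2\ge J^{-1}(\hat s+t^2). \tag{2.8}$$

Also $\lambda\hat s^2/(\hat s+R^2)\le(1+G_2)\kappa$. Therefore

$$\alpha^2D^2\le\lambda^2\hat s^2/Q\le\lambda\kappa J(1+G_2),$$

$$t^21_N\le R^2\lambda^2\hat s^2h^{-1/2}Q^{-3/2}\le\lambda\kappa J^{3/2}(1+G_2)(R^2/h)^{1/2}.$$

Both have expectation at most $C\lambda\kappa$, since $(R^2/h)^{1/2}$ has a fixed law with a finite moment of order $\frac32$.

For the cross term, use Lemma 2.6 with $j=2$. We have $Q'=\hat s'-2T/G_2-2DT'$, so

$$\tfrac12r_2(\alpha T)'=\frac{\alpha T^2h}Q+\tfrac12G_2h\alpha\Big\{\Big(1+\frac{2DT}Q\Big)T'+\Big(1-\frac{\hat s}Q\Big)T(\log\hat s)'\Big\}.$$

Here $h\alpha\le\lambda$ and $|2DT/Q|\le\sqrt J$. The left side has the same expectation as $\alpha Tt$. Consequently,

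$$E\alpha TD\le-E\{\alpha T^2(\hat s+D^2)/Q\}+C\lambda\nu .$$

By (2.8), the quantity in braces is at least $\lambda\hat sT^2(\hat s+t^2)J^{-3}(\hat s+R^2)^{-2}$. If $I=1$, there is a part of $\Omega$, still of probability at least $c$, on which $t^2\ge cR^2$ and $G_2\ge c$. There the quantity is at least $c\kappa$. This proves (2.7), and hence (2.2) for $k\ge K$.

It remains to treat $2\le k<K$. If $N$ occurs or $T^2\le R^2$, then $\hat t^2\le R^2$. In the contrary case, $Q\le\hat s+5T^2\le3J\hat s$, and the failure of $N$ gives

$$\hat t^2\le T^2\le J\hat s\le27\lambda^{-4}J^4R^2 .$$

Since $1/G_2$ has a finite moment of order $\frac54$, we get $E\hat t^2\le C\lambda^{-4}\rho_2\le C\lambda^{-4}K^2u_k$, as required.

If the covariances are known, hold the data fixed and project the predictor onto the linear span of the first $n-2$ new $X$'s. The part removed is a function of these Gaussian variables that is orthogonal to them, so it is orthogonal to $Y_{n+1}$ as well. Hence the risk does not increase.

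We come now to the lower bounds. The notation starts afresh, and $I$ is the identity matrix. The next lemma justifies the use of diffuse priors.

*Lemma 2.8.* Let $\phi$ be bounded, and let the random vector $\theta$ be independent of $(\phi,\mathcal D,\eta)$. Let $V(h)$ be the variation distance between the laws of $\theta$ and $\theta+h$. Then

$$E\,|E(\phi\mid\mathcal D,\theta+\eta)-E(\phi\mid\mathcal D)|\le4\sup|\phi|\ EV(\eta).$$

*Proof.* The left side is the supremum of $E\{[\phi-E(\phi\mid\mathcal D)]f(\mathcal D,\theta+\eta)\}$ over $|f|\le1$. Replacing $\theta+\eta$ by $\theta$ makes this expectation vanish, and changes it by no more than the right side.

*Proof of Theorem 1.2.* Let $m=n-4$. Let $Y$, $\xi$, and the $X_j$ with $j\ne m$ be independent $N(0,1)$, and put

$$X_m=\theta_0Y+\sum_{1\le j<m}\theta_jX_j+\sqrt{L/n}\,\xi,\qquad 1\le\theta_0\le2 .$$

This is a case of (1.1), with $U_{np_n}\to1$ uniformly and $U_{nm}\le L/3$. Given the data, the mean squared prediction error of an equation $b$ is at least

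$$(1-\theta_0b_m)^2+\sum_{1\le j<m}(b_j+b_m\theta_j)^2 .$$

Make the parameters random and independent. Let $\theta_0$ be uniform on $[1,2]$, and the other $\theta_j$ be $N(0,v)$. Let $L$ have law $\Pi/|\Pi|$, where $\Pi$ is a fixed finite measure with compact support in $(0,\infty)$ and total mass $|\Pi|$.

Put $Z=X(n,m-1)$ and $H_v=n^{-1}\operatorname{tr}(Z^TZ+I/v)^{-1}$. Given $L$, $\theta_0$, and the data, the other $\theta_j$ have covariance $(nZ^TZ/L+I/v)^{-1}$. Its trace is at least $LH_v$ once $n\ge L$. So the posterior risk is at least

$$1-4|b_m|+b_m^2H_vE(L\mid\text{data})\ \ge\ 1-\frac4{H_vE(L\mid\text{data})}. \tag{2.9}$$

As $v\to\infty$, the square integrable variables $1/H_v$ decrease to $1/H_\infty$. Each diagonal entry of $(Z^TZ)^{-1}$ is distributed as $1/\chi_6^2$. By the inequality between harmonic and arithmetic means, $EH_\infty^{-2}\le C$.

Regress the column $X_m$ on $Y$ and $Z$, and write the coefficient vector as $\theta+\eta$. Let $\mathcal D$ consist of the residual vector and all the other columns. Then $E(L\mid\mathcal D)=E(L\mid r)$, where $r$ is $n/2$ times the residual sum of squares. The pair $(L,r)$ is independent of $Z$, and given $L$ the density of $r$ is

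$$f_L(r)=L^{-2}re^{-r/L}.$$

The error $\eta_0$ is $\sqrt{L/n}$ times a normal variable divided by a $\chi_5$ variable. So in Lemma 2.8, $\limsup_{v\to\infty}EV(\eta)\le E|\eta_0|=O(n^{-1/2})$.

Let $v$ grow fast enough with $n$. By (2.9), Lemma 2.8, and the Schwarz inequality, the average risk of any equation is at least

$$1-C\,E\frac1{E(L\mid r)}-o(1)=1-\frac{C\Phi}{|\Pi|}-o(1),\qquad \Phi=\int_0^\infty\frac{[\int f_L(r)\,\Pi(dL)]^2}{\int Lf_L(r)\,\Pi(dL)}\,dr. \tag{2.10}$$

Now fix $0<L_0<1$ and a large $\Lambda=e^\ell$. Let $\Pi$ be a unit mass at $L_0$, plus $\ell^{-1/2}$ times Lebesgue measure on $[1,\Lambda]$. Put

$$F_0(r)=\int_1^\Lambda f_L\,dL=e^{-r/\Lambda}-e^{-r},\qquad F_1(r)=\int_1^\Lambda Lf_L\,dL=r\int_1^\Lambda e^{-r/L}\frac{dL}L .$$

Then $F_0\le\min(r,e^{-r/\Lambda})$. There are three lower bounds for $F_1$:

$$F_1\ge\ell re^{-r},\qquad F_1\ge e^{-1}r\log(\Lambda/r)\ \text{ if } r\ge1,\qquad F_1\ge cre^{-3r/(2\Lambda)}.$$

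Use these on $(0,1)$, $(1,\Lambda/2)$, and $(\Lambda/2,\infty)$ respectively, to get $\int F_0^2/F_1\le C\log\ell$. The first bound also gives $\int f_{L_0}^2/F_1\le L_0^{-4}/\ell$. Hence

$$\Phi\le2\ell^{1/2}\int f_{L_0}^2/F_1+2\ell^{-1/2}\int F_0^2/F_1\le C\ell^{-1/2}(L_0^{-4}+\log\ell).$$

Let $M_n=\sup U(b_n)/U_{n,n-4}$. By hypothesis, $|\Pi|$ times the average risk of $b_n$ is at most $M_nL_0/3+|\Pi|-1+o(1)$. Comparison with (2.10) yields

$$\liminf M_n\ge3(1-C\Phi)/L_0 .$$

Let $\ell\to\infty$, and then $L_0\to0$.

*Proof of Theorem 1.4.* In each part, it suffices to compare the averages of the two sides under a prior on $\beta$.

*Claim (a).* Put $k=n-p$ and $Z=X(n,p)$. Let $\beta_1,\dots,\beta_p$ be independent $N(0,v)$. Independently, let $\phi=\beta_{p+1}$ be $2/\sqrt k$ with probability $\varepsilon$, and 0 otherwise. The later coefficients vanish.

The Bayes risk is 1 plus the expected trace of the posterior covariance of $\beta$. Given $\phi$ and the data, the first $p$ coefficients have covariance $(Z^TZ+I/v)^{-1}$. Their mean is affine in $\phi$, with slope $-(Z^TZ+I/v)^{-1}Z^TX_{p+1}$.

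Let $\mathcal D$ consist of the $X$'s and the residual of $Y$ from $Z$. The law of $\phi$ given $\mathcal D$ depends only on inner products of the residuals of $Y$ and $X_{p+1}$, and these are independent of $(Z,Z^TX_{p+1})$. Also $E\operatorname{tr}(Z^TZ)^{-1}=p/(k-1)$. By Lemma 2.8 and Fatou's lemma, the lower limit of the Bayes risk as $v\to\infty$ is at least

$$\frac{n-1}{k-1}\,[1+E\operatorname{var}(\phi\mid\mathcal D)].$$

When $\phi\ne0$, the log likelihood ratio based on $\mathcal D$ has expected absolute value at most 4. So if $\varepsilon$ is a small absolute constant,

$$E\operatorname{var}(\phi\mid\mathcal D)=\frac{4\varepsilon}k\,E\{P(\phi=0\mid\mathcal D)\mid\phi\ne0\}\ge\frac{3.5\,\varepsilon}k .$$

On the other hand, use $U_{np}$ when $\phi=0$ and $U_{n,p+1}$ when $\phi\ne0$. Since $1/(k-2)\le3/k$,

$$E\min(U_{np},U_{n,p+1})\le\frac{n-1}{k-1}\Big(1+\frac{3\varepsilon}k\Big).$$

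This proves Claim (a).

*Claim (b).* We use the following fact (Davidson and Szarek 2001, Theorem II.13). For $q\le n$, all singular values of an $n\times q$ standard normal matrix lie within $\sqrt q+x$ of $\sqrt n$, except with probability at most $2e^{-x^2/2}$.

Let $\beta_1,\dots,\beta_m$ be independent $N(0,1/n)$, and let the other coefficients vanish. Let $\bar\beta$ be the posterior mean. The average risk of $b$ is $1+m/n+E\Psi(b)$, where

$$\Psi(b)=|b|^2-2\langle b,\bar\beta\rangle\ge-|\bar\beta|^2 .$$

Given the $X$'s, $\bar\beta$ is centered normal with covariance at most $I/n$. So $n|\bar\beta|^2$ is stochastically smaller than $\chi_m^2$.

Put $X=X(n,150m)$, $S=X^TX/n$, and $z=X^TY/n$. Let $\omega$ be the operator norm of $S-I$. With subscripts for leading blocks, $\bar\beta=(I+S_m)^{-1}z_m$, and $\hat\beta(n,q)=S_q^{-1}z_q$ for $q\le150m$. If $S$ were $I$, then $\Psi(\hat\beta(n,q))$ would be nonnegative. Therefore

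$$\Psi(\hat\beta(n,q))\ge-C\omega|z|^2\qquad\text{for all } q\le150m.$$

This follows by perturbation if $\omega\le\frac12$, and from $|\bar\beta|\le|z|$ otherwise. Now $E\omega^2\le Cm/n$ and $E|z|^4\le C(m/n)^2$. So $E\omega|z|^2\le C(m/n)^{3/2}$.

For every $q>150m$, the squared length of the fitted vector is at least that of the projection of the errors onto one common subspace of dimension $149m$. This is the part of the span of $X$ orthogonal to the first $m$ columns. Except with probability $Ce^{-cm}$, that squared length exceeds $72m$, the operator norm of $X(n,n)$ is at most $3\sqrt n$, and $|\bar\beta|^2\le2m/n$. Then $|\hat\beta(n,q)|\ge2|\bar\beta|$, so $\Psi(\hat\beta(n,q))\ge0$. The exceptional event lowers $E\Psi$ by at most $C/n$.

The average risk of $\hat\beta(n,\hat p)$ is thus at least

$$1+m/n-C/n-C(m/n)^{3/2}.$$

But $U_{n0}=1+|\beta|^2$, where $n|\beta|^2$ is $\chi^2_m$, and $U_{nm}=1+m/(n-1-m)$. So

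$$E\min(U_{n0},U_{nm})\le1+m/n-c\sqrt m/n+Cm^2/n^2 .$$

When $m$ is large and $m/\sqrt n$ is small, the first display exceeds the second by a positive constant times $\sqrt m/n$. This proves Claim (b).
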